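\documentclass[aip,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Coexistence of quiescence and spiking for two non-identical Theta neurons with constant coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two non-identical Theta neurons that exchange the pulse $1-\cos\theta$ with a constant, symmetric coupling strength $\kappa$. Augustsson and Martens found no bi-stability between quiescence and spiking in this system, and counted such bi-stability among the effects of adaptive coupling. We determine how far this picture holds. Outside the closure of one explicit parameter region, we prove that it is correct. For all parameters, we also prove that librations are impossible and that the spiking ratio $R$ of the less excitable to the more excitable neuron lies in $[0,1)$. Inside the region, every such ratio occurs together with a stable quiescent state. Each rational ratio is carried by a stable limit cycle on an open set of parameters. Each irrational ratio is attained, at suitable parameters, from a set of initial conditions of positive area. Every non-identical pair with negative excitabilities has infinitely many bi-stable windows in $\kappa$, and the coupling strengths at which some pair has both a stable quiescent state and stable spiking are exactly $\kappa>1/2$.
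\end{abstract}

\maketitle

\begin{quotation}
A circuit that can either rest or fire forever, depending on how it was started, stores information. It is natural to ask which ingredients such a circuit needs. Numerical work on two unequal Theta neurons suggested that the coupling between them has to adapt. We show that constant coupling is enough, and that the firing can have any frequency ratio which the model allows at all. We also identify exactly which neurons, and which coupling strengths, permit this behavior.
\end{quotation}

\section{Introduction}

The Theta neuron is the standard phase model for a cell that starts to fire through a saddle-node bifurcation on an invariant circle (SNIC)~\cite{EK}. Small networks of such neurons are a good place to ask which collective phenomena require plastic connections. An answer depends on knowing what the network can already do with constant coupling.

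Augustsson and Martens~\cite{AM} made this comparison for two Theta neurons. For constant coupling, they computed the fixed points analytically and explored the spiking states numerically. With non-identical neurons, they observed that librations disappear and that the more excitable neuron seems always to fire faster. Apart from a region with two quiescent states, they report no bi-stability. In their stability diagram, the Arnol'd tongues lie outside the quiescent regions, and bi-stability between quiescence and spiking is listed among the phenomena that arrive with adaptation.

Coexistence of fixed points and rotating trajectories is classical for general flows on a torus~\cite{Cherry,BGKM}. The closest general analysis is due to Baesens and MacKay~\cite{BM}. For two weakly coupled SNICs, they found coexisting resting and periodic attractors, as well as attracting cantori. They require the linear coupling coefficients at the saddle-node to be non-zero. These coefficients vanish in the present model, and we shall see that weak coupling never produces coexistence here. Related work treats identical Theta neurons with delayed pulses~\cite{LK} and reversible pairs of active rotators~\cite{BWYK}. Reversibility in Theta networks is discussed in Refs.~\onlinecite{Laing,Pikovsky}. These works do not decide the question for the model of Ref.~\onlinecite{AM}.

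In this study, we ask where quiescence and spiking can coexist in that model, and with which spiking ratios. Section~\ref{sec:model} sets up the equations and states the answers. Section~\ref{sec:general} proves the obstructions. Section~\ref{sec:upper} constructs the matching examples, beginning with one that can be checked by hand. We discuss the results in Sec.~\ref{sec:discussion}.

\section{Model}\label{sec:model}

\subsection{Governing equations}

The phases of the two neurons obey
\begin{equation}\label{eq:model}
\dot\theta_k=1-\cos\theta_k+(1+\cos\theta_k)\bigl(\eta_k+\kappa(1-\cos\theta_l)\bigr),
\end{equation}
where $\{k,l\}=\{1,2\}$ and $\kappa\in\R$ is constant. Unless stated otherwise, $\eta_1<\eta_2$. Following Ref.~\onlinecite{AM}, we put $\eta_\sigma=(\eta_1+\eta_2)/2$, $\eta_\delta=(\eta_2-\eta_1)/2$ and
\[
x=\cos^2\tfrac{\theta_1}{2},\quad y=\cos^2\tfrac{\theta_2}{2},\quad \nu_k=\eta_k+2\kappa-1 .
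\]
Then
\begin{equation}\label{eq:xy}
\begin{aligned}
\dot\theta_1&=2(1+\nu_1x-2\kappa xy),\\
\dot\theta_2&=2(1+\nu_2y-2\kappa xy).
\end{aligned}
\end{equation}
In the voltages $V_k=\tan(\theta_k/2)$, this reads
\begin{equation}\label{eq:V}
\begin{aligned}
\dot V_1&=V_1^2+\nu_1+1-2\kappa y,\\
\dot V_2&=V_2^2+\nu_2+1-2\kappa x.
\end{aligned}
\end{equation}

We lift the phases to $\R^2$ and use three elementary properties.

(P1) The lines $\theta_k\in\pi+2\pi\Z$ are crossed with $\dot\theta_k=2$. Such a crossing is a \emph{spike} of neuron $k$.

(P2) A trajectory that meets a \emph{diagonal} $\theta_2-\theta_1\in2\pi\Z$ crosses it with $\theta_2-\theta_1$ increasing. Indeed, $\dot\theta_2-\dot\theta_1=2(\nu_2-\nu_1)x$ there. If $x=0$ at $t=0$, then $x$ and $y$ are both $t^2+O(t^4)$, so $\theta_2-\theta_1$ changes by $\frac23(\nu_2-\nu_1)t^3+O(t^5)$.

(P3) The system is reversible: if $\theta(t)$ is a solution, then so is $-\theta(-t)$.

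\subsection{Spiking ratio and return map}

A trajectory is \emph{sustained} if it has infinitely many spikes in forward time. Its \emph{spiking ratio} is $R=\lim_{t\to\infty}n_1(t)/n_2(t)$, where $n_k$ counts the spikes of neuron $k$. A \emph{libration} is a non-constant periodic solution without spikes.

Let $D$ be the open set of $s\in\R$ for which the trajectory from $(s,-\pi)$ reaches a point $(f(s),\pi)$. The return map $f$ is analytic and increasing on $D$. It satisfies
\begin{equation}\label{eq:rev}
f(s+2\pi)=f(s)+2\pi,\qquad f(-f(s))=-s,
\end{equation}
where the second identity is (P3).

A non-decreasing map of $\R$ that commutes with translation by $2\pi$ has a rotation number, whether or not it is continuous~\cite{RT}. If $D\neq\emptyset$, we apply this to the extension $s\mapsto\sup\{f(s'):s'\in D,\ s'\le s\}$. We obtain a number $R$ such that
\begin{equation}\label{eq:rot}
|f^N(s)-s-2\pi NR|\le2\pi
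\end{equation}
whenever $f^N(s)$ is defined. By (P2), neuron 2 spikes infinitely often on a sustained trajectory. Hence all sustained trajectories have the same spiking ratio, namely $R$. By (P1), $R\ge0$.

\subsection{Main results}

Define
\begin{equation}\label{eq:U}
\U=\bigl\{\eta_1<\eta_2<0,\quad \eta_1+2\kappa>\eta_1/\eta_2\bigr\}.
\end{equation}
This is the upper quiescent region of Ref.~\onlinecite{AM}, which lies above the saddle-node curve called SN$_{\rm 1b}$ there.

\begin{theorem}\label{thm:limits}
Let $\eta_1<\eta_2$ and $\kappa\in\R$.
\begin{enumerate}
\item[(i)] There are no librations.
\item[(ii)] Every sustained trajectory has $0\le R<1$.
\item[(iii)] If a fixed point and a sustained trajectory both exist, then $\eta_2<0$ and $\eta_1+2\kappa\ge\eta_1/\eta_2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:examples}
Throughout $\U$, system \eqref{eq:model} has a hyperbolic sink. Moreover:
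\begin{enumerate}
\item[(i)] For each rational $R\in[0,1)$, there is a non-empty open subset of $\U$ on which an asymptotically stable limit cycle has ratio $R$. For $R>0$, the cycle can be taken hyperbolic.
\item[(ii)] For each irrational $R\in(0,1)$, there is a point of $\U$ at which the sustained trajectories have ratio $R$ and fill a set of positive area.
\item[(iii)] Either fix any $\eta_1<\eta_2<0$ and vary $\kappa$, or fix any $\eta_\sigma<0$ and $\kappa>(1-\eta_\sigma)/2$ and vary $\eta_\delta>0$. For every sufficiently large $n$, the resulting parameter line contains an open interval in $\U$ on which a hyperbolic stable limit cycle has ratio $n/(n+1)$.
\end{enumerate}
\end{theorem}

The intervals in (iii) are pairwise disjoint, because the ratio is unique at each parameter value. The two theorems match as follows.

\begin{corollary}\label{cor}
For $\eta_1<\eta_2$, a stable fixed point can coexist with sustained spiking
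\begin{enumerate}
\item[(a)] at a given ratio $R$ if and only if $0\le R<1$;
\item[(b)] at given $(\eta_1,\eta_2)$ if and only if $\eta_2<0$;
\item[(c)] at given $(\eta_\sigma,\kappa)$ if and only if $\eta_\sigma<0$ and $\eta_\sigma+2\kappa>1$.
\end{enumerate}
In each case the remaining parameters are free. In particular, the possible coupling strengths are exactly $\kappa>1/2$.
\end{corollary}

Necessity follows from Theorem~\ref{thm:limits}, since $\eta_1/\eta_2>1$ when $\eta_1<\eta_2<0$. Sufficiency follows from Theorem~\ref{thm:examples}.

\section{Analysis for arbitrary parameters}\label{sec:general}

\subsection{A hidden damped oscillator}

The spike lines and diagonals cut the plane into translates of the triangle
\[
T=\{-\pi<\theta_2<\theta_1<\pi\}
\]
and of $-T$. By (P1) and (P2), trajectories enter $T$ only through its open bottom side. They leave through its open right side or through the diagonal. No point of $\partial T$ has its whole trajectory in $\overline T$. We call a piece of trajectory from the open bottom side to the open right side a \emph{passage}.

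On $T$ we use the coordinates
\[
\psi=\frac{\theta_1-\theta_2}{2},\qquad r=\frac12\log\frac xy .
\]
They map $T$ diffeomorphically onto $(0,\pi)\times\R$, with inverse
\[
V_1=\frac{e^{-r}-\cos\psi}{\sin\psi},\qquad V_2=-\frac{e^{r}-\cos\psi}{\sin\psi}.
\]
The bottom side corresponds to $r=+\infty$ and the right side to $r=-\infty$. With $w=\sqrt{xy}$, we have $x=we^r$, $y=we^{-r}$ and
\[
V_1-V_2=\frac{\sin\psi}{w},\qquad w=\frac{\sin^2\psi}{2(\cosh r-\cos\psi)} .
\]
Insert \eqref{eq:xy} into $2\dot r=V_2\dot\theta_2-V_1\dot\theta_1$, and divide the vector field by $w>0$. This gives
\begin{equation}\label{eq:strip}
\begin{aligned}
\psi'&=\nu_1e^r-\nu_2e^{-r},\\
r'&=2\kappa\sin\psi-\frac{4(\cosh r-\cos\psi)^2}{\sin^3\psi}\\
&\quad-\frac{\nu_1+\nu_2-(\nu_1e^r+\nu_2e^{-r})\cos\psi}{\sin\psi}.
\end{aligned}
\end{equation}

Suppose that $\nu_1\nu_2>0$. Put
\[
r_0=\tfrac12\log(\nu_2/\nu_1),\quad \bar\nu=\nu_1e^{r_0},\quad \xi=r-r_0 .
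\]
Note that $\bar\nu r_0>0$ for either sign of the $\nu_k$. Now $\psi'=2\bar\nu\sinh\xi$. The part of $r'$ that is even in $\xi$ is a quadratic polynomial in $\cosh\xi$. The odd part is
\[
-\frac{8\sinh r_0\,(\cosh r_0\cosh\xi-\cos\psi)}{\sin^3\psi}\,\sinh\xi .
\]
It acts as a damping term of fixed sign. We exploit this by reflecting one half of a trajectory onto the other, as in Filippov's method for Li\'enard equations~\cite{Filippov}.

Call $\xi=0$ the \emph{axis}. Pieces of trajectory in $\xi>0$ and $\xi<0$ are \emph{upper} and \emph{lower arcs}. They are graphs over $\psi$. Along them, $h=1/\cosh\xi$ satisfies
\begin{equation}\label{eq:h}
\frac{dh_\pm}{d\psi}=L(\psi,h_\pm)\pm M(\psi,h_\pm),
\end{equation}
with the plus sign for upper arcs. Here $L$ is a polynomial in $h$ whose coefficients are smooth on $(0,\pi)$, and
\[
M=\frac{4\sinh r_0}{\bar\nu}\,\frac{(\cosh r_0-h\cos\psi)\sqrt{1-h^2}}{\sin^3\psi}.
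\]
Thus $M>0$ for $0\le h<1$.

Let an upper and a lower arc be defined over a common compact interval in $(0,\pi)$. We allow the values $h=0$ and $h=1$ at its ends. The difference $z=h_+-h_-$ satisfies $dz/d\psi>m(\psi)z$ in the interior, with $m$ continuous. An integrating factor gives
\begin{equation}\label{eq:compare}
z(\psi_0)=0\ \Longrightarrow\ (\psi-\psi_0)\,z(\psi)>0\quad(\psi\ne\psi_0).
\end{equation}

\begin{lemma}\label{lem:damp}
Let $\eta_1<\eta_2$.
\begin{enumerate}
\item[(a)] $T$ contains no periodic orbit. If $\nu_1>0$ and an arc runs from the axis at $\psi_1$ to the axis at $\psi_2$, then its continuation stays in $T$, with $\psi$ bounded away from $\psi_1$. The arc may emanate from a fixed point.
\item[(b)] Every passage satisfies $\psi_{\rm out}<\psi_{\rm in}$.
\item[(c)] There is no sequence of passages for which $\psi_{\rm in}$ and $\psi_{\rm out}$ tend to the same limit in $(0,\pi)$.
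\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Assume that $\nu_1\le0\le\nu_2$.} Then $\dot\psi=\nu_1x-\nu_2y<0$ in $T$, which gives (a) and (b). All trajectories that enter near a given point of the open bottom side lose a definite amount of $\psi$. This gives (c).

\emph{Assume that $\nu_1>0$.} Upper arcs move to the right and lower arcs to the left. By \eqref{eq:compare}, after each crossing of the axis the new arc has strictly larger $h$ than the preceding arc at the same $\psi$. If the preceding arc runs from the axis at $\psi_1$ to the axis at $\psi_2$, the new arc therefore ends on the axis strictly between these points, possibly by tending to a fixed point. Successive turning points are nested, which proves (a).

In particular, a passage crosses the axis exactly once. Its two arcs extend to the left of the crossing, and $h_+<h_-$ there. Since $h_-(\psi_{\rm out})=0$, the upper arc cannot extend to $\psi_{\rm out}$. This proves (b).

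Suppose that $\psi_{\rm in},\psi_{\rm out}\to\psi_\infty\in(0,\pi)$. The trajectories through the two limiting boundary points contain arcs over some interval $[\psi_\infty,\psi_\infty+\delta]$, with $h_\pm(\psi_\infty)=0$. Continuous dependence gives $h_+\le h_-$ on this interval. This contradicts \eqref{eq:compare} and proves (c).

\emph{Assume that $\nu_2<0$.} The turning points are now nested in backward time. Again there is no periodic orbit, and a passage crosses the axis once. Its arcs extend to the right of the crossing, with $h_+>h_-$. Since $h_+(\psi_{\rm in})=0$, we get (b). For (c), the limiting arcs would satisfy $h_+\ge h_-$ on $[\psi_\infty-\delta,\psi_\infty]$, contrary to \eqref{eq:compare}.
\end{proof}

\subsection{Absence of librations and of 1:1 locking}

A libration meets no spike line and no diagonal. It therefore lies in a translate of $T$ or $-T$. Lemma~\ref{lem:damp}(a) and (P3) prove Theorem~\ref{thm:limits}(i).

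\begin{lemma}\label{lem:slip}
Every sustained trajectory crosses infinitely many diagonals.
\end{lemma}

\begin{proof}
Otherwise the trajectory eventually stays between two consecutive diagonals. Up to translations, it then alternates between passages and their images under (P3). By Lemma~\ref{lem:damp}(b), both kinds of piece increase $\theta_2-\theta_1$. The values of $\theta_2-\theta_1$ at successive spikes thus converge. By Lemma~\ref{lem:damp}(c), the limit lies in $2\pi\Z$.

On the torus, the spike points therefore tend to $(\pi,\pi)$. By (P2), the trajectory through that point goes from one side of a diagonal to the other. So do all nearby trajectories, which is a contradiction.
\end{proof}

Thus $\theta_2-\theta_1\to\infty$ on a sustained trajectory. By \eqref{eq:rot}, this is impossible for $R\ge1$. Theorem~\ref{thm:limits}(ii) follows.

\subsection{Fixed points that exclude spiking}\label{sec:fp}

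We now prove Theorem~\ref{thm:limits}(iii). Fixed points come in families $(\pm\theta_1^*,\pm\theta_2^*)$ with $\theta_k^*\in[0,\pi)$. As noted in Ref.~\onlinecite{AM}, they satisfy
\begin{equation}\label{eq:fp}
\nu_1x^*=\nu_2y^*=2\kappa x^*y^*-1 .
\end{equation}
Since $\nu_1<\nu_2$, either $\nu_1>0$ or $\nu_2<0$.

We use Nagumo's theorem~\cite{Nagumo}: a closed set is forward invariant under a smooth vector field if the field lies in its tangent cone at every boundary point.

\emph{Assume that $\nu_2<0$ and $\kappa\ge0$.} Then $\theta_1^*>\theta_2^*$. Consider the convex polygon
\[
P=\{\theta_1\ge-\pi,\ \theta_2\le\theta_2^*,\ 0\le\theta_2-\theta_1\le\theta_1^*+\theta_2^*\}.
\]
On its left edge and on the diagonal, the field points weakly inward by (P1) and (P2). On the top edge, $x\ge x^*$ and $\dot\theta_2=-4\kappa y^*(x-x^*)\le0$. Along the remaining edge, $\log(x/y)$ has derivative $V_2-V_1>0$ in the direction of the vertex $(-\theta_1^*,\theta_2^*)$. Hence $x/y\le x^*/y^*$ there, and
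\[
\dot\theta_2-\dot\theta_1=2(|\nu_1|x-|\nu_2|y)\le0 .
\]
So $P$ is forward invariant, and $-P$ is backward invariant.

The translates of $P$ and $-P$ by $2\pi\Z^2$ cover the diagonals, and each translate meets only one diagonal. Every crossing of a diagonal is therefore the first or the last one of its trajectory. By Lemma~\ref{lem:slip}, no trajectory is sustained.

\emph{Assume that $\nu_2<0$ and $\kappa<0$.} A different trapping region shows that neuron 2 spikes at most twice. It is constructed in Appendix~\ref{app:inhib}.

\emph{Assume that $\nu_1>0$.} By \eqref{eq:fp}, $x^*$ is a root of
\begin{equation}\label{eq:quad}
1+\nu_1x-2\kappa(\nu_1/\nu_2)x^2 .
\end{equation}
This forces $\kappa>0$, and then there is exactly one positive root. It lies in $(0,1]$ if and only if \eqref{eq:quad} is non-positive at $x=1$, that is,
\[
\eta_2(\eta_1+2\kappa)\le\eta_1 .
\]
Since $\eta_1+2\kappa>1$ and $\eta_1<\eta_2$, this requires $\eta_2<0$. Dividing by $\eta_2$ completes the proof of Theorem~\ref{thm:limits}.

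\section{Analysis for the upper quiescent region}\label{sec:upper}

In $\U$ we have $\nu_1>0$ and $y^*<x^*<1$. There are thus exactly four fixed points on the torus, with $0<\theta_1^*<\theta_2^*<\pi$. The Jacobian of \eqref{eq:V} is
\begin{equation}\label{eq:jac}
\begin{pmatrix}2V_1&4\kappa V_2y^2\\ 4\kappa V_1x^2&2V_2\end{pmatrix}.
\end{equation}
Its determinant is $4V_1V_2(1-4\kappa^2x^2y^2)$, and $2\kappa x^*y^*>1$ by \eqref{eq:fp}. The two fixed points in $T$ are therefore a hyperbolic sink $O=(\theta_1^*,-\theta_2^*)$ and a saddle $A=(-\theta_1^*,-\theta_2^*)$ with negative trace. This proves the first assertion of Theorem~\ref{thm:examples}.

\subsection{An explicit example with one spiking neuron}

Take
\begin{equation}\label{eq:example}
\kappa=25,\qquad \eta_1=-48.995,\qquad \eta_2=-48.795 .
\end{equation}
Then $\eta_\delta=0.1$, which is the value used in Ref.~\onlinecite{AM}. The point lies in $\U$, because $\eta_1/\eta_2<1.005=\eta_1+2\kappa$. Here
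\[
\dot\theta_2=2-2y(50x-0.205),\quad \dot\theta_2-\dot\theta_1=0.01(41y-x).
\]
Let
\[
G=\{-\pi\le\theta_1\le-\pi/3,\ |\theta_2|\le\pi,\ \dot\theta_2\ge0\},
\]
so that $x\le3/4$ on $G$. The function $\Lambda=\theta_2-0.98\,\theta_1$ satisfies
\[
\dot\Lambda=0.02\,\dot\theta_2+0.0098\,(41y-x)>0\quad\text{on }G .
\]
This is clear if $41y>x$. Otherwise $\dot\theta_2\ge2(1-50x^2/41)>0.6$, so $\dot\Lambda>0.012-0.0074$.

At points of $G$ with $\dot\theta_2=0$, it follows that $\dot\theta_1<0$, and hence $\ddot\theta_2=-100y\dot x>0$. Every trajectory in the compact set $G$ must therefore leave it through $\theta_2=\pi$ or through $\theta_1=-\pi/3$. On the latter line, points of $G$ have $y\le1/37.295$, which implies $\pi-|\theta_2|<0.33$.

Start at $(s,-\pi)$ with $-\pi\le s\le s_0=-\pi/3-0.4$. Since $\Lambda$ increases, reaching $\theta_1=-\pi/3$ requires $\theta_2+\pi\ge0.392$. So the trajectory stays in $G$ until $\theta_2=3\pi/4$. There $y>0.146$ and $x\le(1/y+0.205)/50<0.142$, whence $\theta_1<-3\pi/4$. From then on, up to $\theta_2=\pi$,
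\[
\theta_1<-\frac{3\pi}{4}+\frac{\pi}{4\cdot0.98}<-1.55<s_0 .
\]

Thus $f$ maps $[-\pi,s_0]$ into its interior. Being analytic and increasing, it has an asymptotically stable fixed point there. This is a limit cycle on which only neuron 2 spikes, and it coexists with the sink $O$. The inclusion persists for nearby parameters. This proves Theorem~\ref{thm:examples}(i) for $R=0$.

\subsection{Structure of the return map}

\begin{lemma}\label{lem:map}
There are continuous functions $-\pi<s_-<s_+<c<\pi$ on $\U$ with the following properties. With $I=[s_-,s_+]$, the complement of $D$ is $(I\cup\{c\})+2\pi\Z$. The points $(s_\pm,-\pi)$ lie on the stable separatrices of $A$. The one-sided limits of $f$ are
\begin{gather*}
f(s_--0)=f(s_++0)=-c,\\
f(c-0)=-s_+,\qquad f(c+0)=-s_- .
\end{gather*}
\end{lemma}

\begin{proof}
All entries of \eqref{eq:jac} are negative at $A$. The unstable eigenvector therefore has entries of opposite signs. One unstable separatrix, $\Gamma$, enters the triangle with vertices $A$, $(-\theta_1^*,-\theta_1^*)$ and $(-\theta_2^*,-\theta_2^*)$. In this triangle $x\le x^*$ and $y\ge y^*$. So, except at $A$, the field points inward on both legs and $\dot\psi<0$ throughout. Hence $\Gamma$ crosses the diagonal at a point with negative coordinates.

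The other unstable separatrix starts as an upper arc. An upper arc cannot leave $T$, since an exit requires $\xi\to-\infty$ or $\psi\to0$. By Lemma~\ref{lem:damp}(a), this separatrix stays in $T$ and does not return to $A$.

Thus $T$ contains neither a homoclinic loop nor a periodic orbit. By the Poincar\'e--Bendixson theorem, a trajectory that remains in $T$ tends to $A$ or $O$ in forward time. A non-constant one that remains in $T$ in backward time is an unstable separatrix of $A$.

Both stable separatrices of $A$ therefore enter through the bottom side, at points $s_-<s_+$. Together with $I$, they bound a forward invariant region whose interior is attracted to $O$. The separatrix $\Gamma$ lies outside this region. All other trajectories from the bottom side leave $T$, and those that start just outside $I$ follow $\Gamma$.

By (P3), every trajectory that enters $-T$ leaves through its open top side, except for $-\Gamma$, which tends to $-A$. We have $\Gamma\ne-\Gamma$, because $-\Gamma$ crosses the main diagonal at positive coordinates. So $\Gamma$ reaches a point $(-c,\pi)$ with $|c|<\pi$, and $-\Gamma$ passes through $(c,-\pi)$. This identifies $D$ and gives the limits at $s_\pm$.

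The order of the two crossings of the diagonal gives $c>s_+$. The limits at $c$ follow from \eqref{eq:rev}. Continuity in the parameters follows from the stable manifold theorem and (P1).
\end{proof}

It is convenient to rescale the phases. On $\U$, put
\begin{equation}\label{eq:phi}
\Omega_k=\sqrt{\eta_k+2\kappa},\qquad \tan\frac{\theta_k}{2}=\Omega_k\tan\frac{\phi_k}{2}.
\end{equation}
Each map $\theta_k\mapsto\phi_k$ is an odd diffeomorphism of $\R$ that fixes $\pi\Z$ and commutes with translation by $2\pi$. From now on, $s$ and $f$ are expressed in the coordinate $\phi_1$. Lemma~\ref{lem:map} and Eqs.~\eqref{eq:rev} and \eqref{eq:rot} remain valid.

Write $\Delta=[s_+,c]$ and $Z=I\cup\Delta$. Intersections with these intervals are always understood modulo $2\pi$. We replace $f$ by a homeomorphism $\hat f$ that equals $f$ outside $Z$. On $Z$ it is increasing and piecewise affine, with
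\[
\hat f(I)=-\Delta,\qquad \hat f(\Delta)=-I .
\]
By Lemma~\ref{lem:map}, $\hat f$ is continuous, and it satisfies \eqref{eq:rev} on all of $\R$. It also depends continuously on the parameters in the uniform norm. Indeed, monotone maps that converge on a dense set to a continuous map converge locally uniformly.

\subsection{Stable cycles from homoclinic loops}

The next lemma is the Andronov--Leontovich mechanism~\cite{ALGM}, expressed through $\hat f$.

\begin{lemma}\label{lem:loop}
Let $p,q$ be positive integers and put $\Psi=\hat f^q(s_-)-s_--2\pi p$. Suppose that $\Psi$ takes both signs along a path in $\U$. Suppose also that, at each of its zeros, $\hat f^k(s_-)\notin Z$ for $0<k<q$. Then some point of the path has a hyperbolic stable limit cycle with ratio $p/q$.
\end{lemma}

\begin{proof}
We work near a zero of $\Psi$ that is a limit of points with $\Psi<0$. There $f^{q-1}$ is defined, equals $\hat f^{q-1}$ and has bounded derivative in a neighborhood of $\hat f(s_-)=-c$.

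In the original phases, Liouville's formula and (P1) show that $\log f'(s)$ is the integral of the divergence along the trajectory. As $s\uparrow s_-$, the trajectory spends an unbounded time near $A$, where the divergence is negative, and a bounded time elsewhere. So $f'(s)\to0$, locally uniformly in the parameters. The change of coordinate \eqref{eq:phi} preserves this.

Hence, for some fixed $\delta>0$, the map $F=f^q-2\pi p$ is defined on $[s_--\delta,s_-)$. It satisfies $0<F'\le1/2$ and $F(s_--0)=s_-+\Psi$. When $-\delta/2<\Psi<0$, it is a contraction of $[s_--\delta,s_-+\Psi]$ into itself. Its fixed point gives the cycle.
\end{proof}

\subsection{Mode-locking at every rational ratio}

For strong coupling, the return map approaches a rigid rotation. The following lemma is proved in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
Let $\kappa\to\infty$ along a sequence in $\U$, with $\kappa/\Omega_1^2$ bounded and $\Omega_1/\Omega_2\to\omega\in(0,1]$. On each compact set disjoint from $-\pi\omega+2\pi\Z$, the map $f$ is eventually defined and $f(s)\to s+2\pi\omega$ uniformly. If $\omega<1$, then $s_\pm$ and $c$ tend to $-\pi\omega$, and $\hat f(s)\to s+2\pi\omega$ uniformly on $\R$.
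\end{lemma}

We apply it to the family
\begin{equation}\label{eq:family}
\eta_1=(\omega^2-2)\kappa,\qquad \eta_2=-\kappa,\qquad 0<\omega<1 .
\end{equation}
Here $\Omega_1/\Omega_2=\omega$, and the parameters lie in $\U$ as soon as $\omega^2\kappa>2-\omega^2$. The convergence in Lemma~\ref{lem:limit} is uniform for $\omega$ in compact subsets of $(0,1)$.

Let $p/q\in(0,1)$ be in lowest terms. Choose a compact interval of $\omega$ around $p/q$ that contains no fraction with smaller denominator. On this interval, $\hat f^k(s_-)\notin Z$ for $0<k<q$ once $\kappa$ is large. Moreover, $\Psi\to2\pi(q\omega-p)$, so $\Psi$ takes both signs. Lemma~\ref{lem:loop} gives a hyperbolic stable cycle, which persists on an open set of parameters. This completes the proof of Theorem~\ref{thm:examples}(i).

\subsection{Infinitely many bi-stable windows}

We turn to Theorem~\ref{thm:examples}(iii). Its two parameter lines eventually lie in $\U$, as $\kappa\to\infty$ and as $\eta_\delta\downarrow0$, respectively. We claim that in both limits
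\begin{equation}\label{eq:near}
f(s)\to s+2\pi\quad\text{locally uniformly on }(-\pi,\pi).
\end{equation}
For the first line, this is Lemma~\ref{lem:limit} with $\omega=1$.

For the second line, consider the limiting system with $\eta_\delta=0$. It has $\bar\nu>0$ and $r_0=0$, so $M=0$ in \eqref{eq:h}. Its only fixed point in $T$ has purely imaginary, non-zero eigenvalues by \eqref{eq:jac}. An upper arc from the bottom side can neither leave $T$ nor converge to this point. It therefore reaches the axis, and it continues as its own mirror image. So $\psi_{\rm out}=\psi_{\rm in}$, and (P3) gives $f(s)=s+2\pi$ on $(-\pi,\pi)$. This is the foliation by spiking orbits observed in Ref.~\onlinecite{AM}. Continuous dependence now gives \eqref{eq:near}.

For any parameters in $\U$, the trajectory from $(-\pi,-\pi)$ enters $-T$ and leaves through its top side. So $s_\pi=-f(-\pi)$ lies in $(-\pi,\pi)$, and $f(s_\pi)=\pi$ by \eqref{eq:rev}. Since $\hat f(Z)=-Z$, we have $Z\subset(-\pi,s_\pi)$.

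Put $g=\hat f-2\pi$. Then $g(s)<s$ for all $s$. On $[-\pi,s_\pi]$, this follows from $g(s_\pi)=-\pi$. For $s\in(s_\pi,\pi)$, the trajectory consists of a passage and a reversed passage, so Lemma~\ref{lem:damp}(b) applies.

For $(p,q)=(n,n+1)$, we have $\Psi=g^n(-c)-s_-$. Fix a point of the line beyond which it stays in $\U$. At this point $g^n(-c)\to-\infty$, so $\Psi<0$ for all large $n$. Fix such an $n$ and move towards the limit. By \eqref{eq:near}, $s_\pi\to-\pi$ and $g^n(0)\to0$. Since $s_-<c<s_\pi$, eventually
\[
g^n(-c)>g^n(0)>s_- ,
\]
that is, $\Psi>0$.

At a zero of $\Psi$, each point $g^k(-c)$ with $0\le k<n$ lies below $\pi$. Its image under $g$ is at least $s_->-\pi$. It therefore lies in $(s_\pi,\pi)$, outside $Z$. Lemma~\ref{lem:loop} now proves Theorem~\ref{thm:examples}(iii).

\subsection{Irrational ratios}\label{sec:irr}

It is not enough to make the rotation number of $\hat f$ irrational, since the sink might still absorb almost every trajectory. We shall shield the sink. The interval $-I$ contains the trajectories that come from the source $-O$. If it is carried exactly onto $I$, then no other trajectory can enter $I$. We follow a continuum of parameters with this property and let the ratio vary along it.

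\paragraph{A continuum of parameters.}
Fix an irrational $R\in(0,1)$, and $\delta>0$ with $[R-3\delta,R+3\delta]\subset(0,1)$. In the family \eqref{eq:family}, consider the compact rectangle
\[
|\omega-R|\le3\delta,\qquad \kappa_0\le\kappa\le\infty .
\]
At $\kappa=\infty$, we set $\hat f(s)=s+2\pi\omega$ and $s_\pm=c=-\pi\omega$. By Lemma~\ref{lem:limit}, these objects are continuous on the rectangle. For large $\kappa_0$, its part with $\kappa<\infty$ lies in $\U$, and
\[
|\hat f(s)-s-2\pi\omega|+|Z|<2\pi\delta\quad\text{for all }s .
\]

Let $p'/q'<R<p/q<R+\delta$ be consecutive convergents of $R$, so that $pq'-p'q=1$. The function
\[
\Phi=\hat f^q(c)-s_+-2\pi p
\]
differs from $2\pi(q\omega-p)$ by less than $2\pi q\delta$. It is thus negative on the edge $\omega=R-3\delta$ and positive on the opposite edge. The zero set of a continuous function with this property contains a compact connected set that meets the other two edges~\cite{Browder}. Call this set $\mathcal K$.

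By \eqref{eq:rev}, $\hat f^k(s)=s'$ implies $\hat f^k(-s')=-s$. On $\mathcal K$ we have $\hat f^{q-1}(-s_-)=s_++2\pi p$, and so also $\hat f^{q-1}(-s_+)=s_-+2\pi p$. Hence
\begin{equation}\label{eq:double}
\hat f^q(\Delta)=I+2\pi p,\qquad \hat f^{q+1}(\Delta)=-\Delta+2\pi p .
\end{equation}
By Lemma~\ref{lem:map}, $f$ extends to a homeomorphism from $\Delta$ onto $-\Delta$. On $\mathcal K$, define $\tilde f=\hat f$ outside $\Delta$, and
\[
\tilde f=\hat f^{-q}\circ(f+2\pi p)\quad\text{on }\Delta .
\]
At $\kappa=\infty$, put $\tilde f=\hat f$. By \eqref{eq:double}, $\tilde f(\Delta)=\hat f(\Delta)$. So $\tilde f$ is a lift of a circle homeomorphism, and it depends continuously on the point of $\mathcal K$. Its rotation number $\rho$, normalized as in \eqref{eq:rot}, is continuous too.

\paragraph{The ratio at shielded points.}
Call a point of $\mathcal K$ \emph{shielded} if $\hat f^k(\Delta)\cap\Delta=\emptyset$ for $0<k<q$. This is an open condition. It holds at $\kappa=\infty$, where $\omega=\rho=p/q$.

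Consider a shielded point with $\kappa<\infty$. By \eqref{eq:double}, the intervals $\hat f^k(\Delta)$ with $0<k<q$ also miss $I$. Consequently
\begin{equation}\label{eq:tower}
\tilde f^q(c)=s_++2\pi p,\qquad \tilde f^{q+1}|_\Delta=f+2\pi p .
\end{equation}
Take an interior point $s$ of $\Delta$ whose $\tilde f$-orbit avoids $s_+$ and $c$. This excludes only countably many points. The orbit visits $I$ exactly $q$ steps after each visit to $\Delta$, and at no other time. After each visit to $\Delta$, delete the next $q$ points and subtract $2\pi p$ from all later ones. By \eqref{eq:tower}, what remains is an infinite orbit of $f$. The sustained trajectories therefore fill a set of positive area.

To find their ratio $R'$, put $\ell(s)=\lceil(s-c)/2\pi\rceil$. By \eqref{eq:tower}, the indicator function of $(s_+,c]+2\pi\Z$ is $p+\ell(\tilde f^{-q}(s))-\ell(s)$. Its sum along an orbit telescopes, so $\Delta$ is visited with frequency $\mu=p-q\rho\ge0$. Visits are at least $q+1$ steps apart, so $q\mu<1$. The deletion gives $R'=(\rho-p\mu)/(1-q\mu)$, or
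\begin{equation}\label{eq:ratio}
p-qR'=\frac{\mu}{1-q\mu}.
\end{equation}
Define
\[
\mu_R=\frac{p-qR}{1+q(p-qR)} .
\]
Then $R'=R$ if $\mu=\mu_R$, and $R'\in[R,p/q]$ if $\mu\le\mu_R$. Since $0<p-qR<1/q'$, we have $0<\mu_R<1/(q+q')$.

\paragraph{Shielding is not lost while $\mu\le\mu_R$.}
Let $\mathcal K_1$ be the set of shielded points with $p-q\rho\le\mu_R$. It contains the point with $\kappa=\infty$. We claim that it is closed.

Consider a limit point with $\kappa<\infty$. By continuity, it satisfies
\begin{equation}\label{eq:farey}
\frac{p+p'}{q+q'}<\rho\le\frac pq .
\end{equation}
Also by continuity, $\tilde f^k=\hat f^k$ at the ends of $\Delta$ for $1\le k\le q$, and $\hat f^k(\Delta)$ misses the interior of $\Delta$ for $0<k<q$. If the point is not shielded, then, modulo $2\pi$,
\[
\tilde f^k(c)=s_+\quad\text{or}\quad\tilde f^k(s_+)=c
\]
for some $0<k<q$. Together with $\tilde f^q(c)=s_+$, this gives a periodic point whose period divides $q-k$ or $q+k$. So $\rho$ is rational, with a denominator less than $2q$ and different from $q$. But the two ends of \eqref{eq:farey} are Farey neighbors, so each fraction strictly between them has denominator at least $2q+q'$. This contradiction proves the claim.

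\paragraph{Conclusion.}
Suppose that, for some convergent $p/q$ as above, $\mathcal K_1$ contains a point with $\mu=\mu_R$. That point has $\kappa<\infty$ and $R'=R$, and we are done.

Otherwise $\mathcal K_1$ is both open and closed in $\mathcal K$, for every such convergent. Then $\mathcal K_1=\mathcal K$. We obtain shielded points $(\omega_q,\kappa_0)$ whose ratios $R'_q\in[R,p/q]$ tend to $R$. Pass to a subsequence with $\omega_q\to\omega_\infty$.

For each $k\ge1$, the interval $\hat f^k(\Delta)$ misses $Z$ at $(\omega_q,\kappa_0)$ once $q>k$. At $(\omega_\infty,\kappa_0)$, its interior therefore still misses $Z$. Every interior point $s$ of $\hat f(\Delta)=-I$ thus has an infinite $f$-orbit. For fixed $N$, the value $f^N(s)$ is defined and continuous at nearby parameters. Passing to the limit in \eqref{eq:rot} shows that the ratio is $\lim R'_q=R$. This completes the proof of Theorem~\ref{thm:examples}.

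\section{Discussion}\label{sec:discussion}

We have tested three observations of Ref.~\onlinecite{AM} on non-identical neurons with constant coupling. Two of them hold for all parameters: there are no librations, and the more excitable neuron fires strictly faster. The third, that quiescence excludes spiking, holds outside the closure of the upper quiescent region. Inside that region it fails at every ratio that the model permits. Corollary~\ref{cor} shows that the ranges of ratios, excitabilities and coupling strengths in our examples cannot be enlarged.

The mechanism is global. The cycles of Lemma~\ref{lem:loop} are born from homoclinic loops that wind around the torus, while the four fixed points keep their types throughout $\U$. An analysis of fixed points cannot detect them. For $\eta_\delta=0.1$, every vertical line $\eta_\sigma<-0.1$ of the $(\eta_\sigma,\kappa)$ plane meets infinitely many bi-stable windows. We have not estimated their widths, nor decided which of them fall within the range plotted in Ref.~\onlinecite{AM}.

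The hyperbolic examples also bear on the adaptive model of that paper, where $\dot\kappa=\varepsilon(b+a\cos(\theta_2-\theta_1)-\kappa)$. Choose the baseline $b$ equal to our constant coupling, and fix any $\varepsilon>0$. At $a=0$ the additional direction is contracting, so the sink and the cycle persist for small $|a|$. With a suitable baseline, bi-stability at any rational ratio in $(0,1)$ thus needs no minimal adaptivity.

Some questions remain. For irrational ratios, we proved the existence of a set of sustained trajectories of positive area, but not of an attractor. We did not decide which alternative at the end of Sec.~\ref{sec:irr} occurs. Finally, our proofs use the particular pulse $1-\cos\theta$, and we do not know whether the obstructions survive for narrower pulses.

\appendix

\section{A trapping region for inhibitory coupling}\label{app:inhib}

\begin{lemma}
If $\nu_1<\nu_2<0$, $\kappa<0$ and a fixed point exists, then neuron 2 spikes at most twice on any trajectory.
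\end{lemma}

\begin{proof}
Put $K=-2\kappa$ and $k^*=Kx^*y^*$. By \eqref{eq:fp}, $x^*<y^*$. At points with $(x,y)=(\lambda x^*,\lambda y^*)$, we have
\[
\dot\theta_1=\dot\theta_2=2(1-\lambda)(1-k^*\lambda).
\]
Take $\lambda=\min\{(k^*)^{-1/2},1/y^*\}$, which lies between $1$ and $1/k^*$. We obtain a point $(\alpha_1,\alpha_2)$ with $0\le\alpha_2<\alpha_1<\pi$, at which both velocities are non-positive. Denote the values of $x,y,V_1,V_2$ there by $x_0,y_0,v_1,v_2$, and put $k=Kx_0y_0$. Either $k=1$, or $k<1$ and $\alpha_2=0$. By \eqref{eq:V},
\begin{equation}\label{eq:bounds}
\begin{aligned}
\dot V_1&\le V_1^2-v_1^2+K(y-y_0),\\
\dot V_2&\le V_2^2-v_2^2+K(x-x_0).
\end{aligned}
\end{equation}
We construct a decreasing curve $C$ over $0\le\theta_1\le\alpha_1$ that ends at $(\alpha_1,\alpha_2)$, and along which the field points weakly to the lower left side.

\emph{Assume that $v_1v_2\le1$}, that is, $\alpha_1+\alpha_2\le\pi$. Let $C$ be the segment $\theta_1+\theta_2=\alpha_1+\alpha_2$. On it, $X=x/x_0-1$ and $Y=1-y/y_0$ are non-negative. By \eqref{eq:bounds},
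\[
\tfrac12(\dot\theta_1+\dot\theta_2)\le(k-1)(X-Y)-2kXY .
\]
For $k=1$, this is non-positive. For $k<1$, we have $y_0=1$ and $\sqrt{xy}\ge\cos\frac{\theta_1+\theta_2}{2}=\sqrt{x_0}$. Hence $X-Y=x/x_0+y-2\ge0$, and the same conclusion holds.

\emph{Assume that $v_1v_2>1$.} Then $k=1$. Let $C$ be the curve $V_1=v_1/u$, $V_2=v_2u$ with $1\le u\le\infty$. In the phases, it is smooth up to its endpoint $(0,\pi)$. By \eqref{eq:bounds}, $\frac{d}{dt}(V_1V_2)\le(u-1/u)B$ on $C$, where
\[
B=Kv_1x_0(1-x)-Kv_2y_0(1-y)-v_1v_2(v_1-v_2).
\]
The function $B$ decreases with $u$. At $u=1$, using $K=(1+v_1^2)(1+v_2^2)$, it equals
\[
-x_0y_0(v_1-v_2)(v_1v_2-1)(v_1^2+v_2^2+2v_1^2v_2^2)<0 .
\]

In either case, let $N$ be the closed set obtained from $[0,\pi]\times[\alpha_2,\pi]$ by removing the points below $C$. All its corners are convex. The field points weakly outward on $C$. It does so on the top and right edges by (P1), and on the bottom and left edges by \eqref{eq:bounds}. So $N$ is backward invariant, and $-N$ is forward invariant.

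The set $N$ contains $[0,\pi]\times\{\pi\}$, and $-N$ contains $[-\pi,0]\times\{-\pi\}$. Every spike of neuron 2 therefore occurs in a translate of $N$ or of $-N$. It is the first spike of that neuron in the former case and the last one in the latter.
\end{proof}

\section{The limit of strong coupling}\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
In the phases \eqref{eq:phi} and the time $\tau=2\Omega_2t$, Eq.~\eqref{eq:V} becomes
\begin{align*}
\frac{d\phi_1}{d\tau}&=\frac{\Omega_1}{\Omega_2}\Bigl(1-\frac{2\kappa}{\Omega_1^2}\,y\cos^2\frac{\phi_1}{2}\Bigr),\\
\frac{d\phi_2}{d\tau}&=1-\frac{2\kappa}{\Omega_2^2}\,x\cos^2\frac{\phi_2}{2}.
\end{align*}
The right-hand sides are uniformly bounded. Since $\Omega_k\to\infty$, we have $x\to0$ locally uniformly where $\phi_1\notin2\pi\Z$, and $y\to0$ locally uniformly where $\phi_2\notin2\pi\Z$.

Take solutions that start at $(s_j,-\pi)$, where $s_j\to s\notin-\pi\omega+2\pi\Z$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges on $[0,2\pi+1]$ to a Lipschitz curve. This curve has $d\phi_2/d\tau=1$ while $\phi_1\notin2\pi\Z$, and $d\phi_1/d\tau=\omega$ while $\phi_2\notin2\pi\Z$.

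Near any point outside $2\pi\Z^2$, one of these two statements applies. One coordinate is then strictly increasing, so the other statement applies except at one instant at most. The curve therefore follows the line $(s+\omega\tau,-\pi+\tau)$ until it meets $2\pi\Z^2$. On $[0,2\pi+1]$ this could happen only at $\tau=\pi$, and the choice of $s$ excludes it. Thus $s_j\in D$ eventually, and $f(s_j)\to s+2\pi\omega$. This is the first assertion.

The points $s_\pm$ and $c$ lie in $(-\pi,\pi)\setminus D$. If $\omega<1$, they must therefore tend to $-\pi\omega$. Finally, the monotone maps $\hat f$ converge to the translation on a dense set, and hence uniformly.
\end{proof}

\end{document}
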